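\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Ent}[2]{\operatorname{Ent}_{#1}\bigl(#2\bigr)}
\newcommand{\Var}[2]{\operatorname{Var}_{#1}\bigl(#2\bigr)}
\newcommand{\Pup}[1]{P^{\uparrow}_{#1}}
\newcommand{\Pdown}[1]{P^{\downarrow}_{#1}}
\newcommand{\RWup}[1]{P^{\wedge}_{#1}}
\newcommand{\RWdown}[1]{P^{\vee}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Local-to-Global Contraction from a Polynomial Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the local-to-global theorem for relative entropy of \citet{GM20} and \citet{CLV21}, with the same hypotheses and constants.
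It consists of substituting the going-up operator into an identity between polynomials in one variable.
\end{abstract}

\maketitle

\section{Introduction}

Many Markov chains, including Glauber dynamics and the basis-exchange walk of a matroid, move between the faces of a simplicial complex by deleting an element and adding one back.
Local-to-global theorems bound the convergence rate of such a chain by looking only at the first two levels of each link.
For spectral gaps, theorems of this kind were proved by \citet{KO20} and \citet{AL20}.
Relative entropy often gives better mixing times, and \citet{CGM21} carried out a local-to-global argument for it in the case of strongly log-concave distributions.
The theorem for arbitrary local contraction factors (Theorem~\ref{thm:ent} below) is due independently to \citet{GM20} and \citet[Theorem~5.4]{CLV21}.

Both original proofs first establish a chain rule that decomposes entropy over links.
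They use it twice to relate three consecutive levels, and then induct on the level.
The monograph of \citet[Chapter~6]{CSV23} gives an exposition, mainly for variance.
\citet[Theorem~47]{AASV21} prove a variant for general divergences and face-dependent factors, by revealing a face in random order and building a submartingale from the increments of the divergence.

In this note we observe that the hypothesis and the conclusion of the theorem have the same form.
Each says that a polynomial in the going-up operator, applied to the function $f\log f$, is non-negative at certain faces.
The polynomial of the conclusion is a non-negative combination of shifts of the polynomials of the hypothesis, and this proves the theorem.
No decomposition lemma or martingale is needed, and the global entropies of the intermediate levels never appear.
The argument also gives the exact slack in the inequality (Corollary~\ref{cor:exact}), and it applies unchanged to variance (Section~\ref{sec:var}).

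The closest earlier idea is that of \citet{AASV21}, whose telescoping sum also follows a single function through all the levels.
Using one going-up operator for all levels at once is customary in the study of graded posets \citep{Sta88}.
For Lorentzian polynomials, where the local factors equal $2$, an exact formula for the slack was given by \citet[Theorem~3.1]{Erc26}.
The proof of \citet{CLV21} is already short, and ours ultimately adds up the same local inequalities.
What is simpler here is the way they are added; Section~\ref{sec:comparison} sets out what is removed and what is shared.

\section{Preliminaries}

We mostly keep the notation of \citet{GM20}.
For a distribution $\pi$ on a finite set and a function $h\ge 0$ on that set, let
\[
  \Ent{\pi}{h}:=\Ex_\pi(h\log h)-(\Ex_\pi h)\log(\Ex_\pi h),
  \qquad\text{with } 0\log 0:=0.
\]

\subsection{Simplicial complexes}

Let $\cC$ be a finite family of sets, called faces, which is closed under taking subsets and whose maximal members all have size $d$.
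Level $j$, written $\cC(j)$, consists of the faces of size $j$.
Fix a distribution $\pi_d$ on $\cC(d)$, and let $w(S)$ be the probability that a sample from $\pi_d$ contains $S$.
Faces with $w(S)=0$ play no role and are discarded.

The link of a face $S$ is $\cC_S:=\{T: T\cap S=\emptyset,\ S\cup T\in\cC\}$.
The levels $\cC(j)$ and $\cC_S(m)$ carry the distributions
\[
  \pi_j(T)\propto w(T), \qquad \pi_{S,m}(T)\propto w(S\cup T).
\]
In particular, $\pi_{\emptyset,j}=\pi_j$.

\subsection{Going up}

The going-up step $\Pup{j}$ moves from $S\in\cC(j)$ to $S\cup\{i\}\in\cC(j+1)$ with probability proportional to $w(S\cup\{i\})$.
The step $\Pup{S,m}$ of a link is the same step, with $S$ left out of the notation.
We collect $\Pup{0},\dots,\Pup{d-1}$ into one square matrix $U$ indexed by all faces, whose rows on $\cC(d)$ are zero.
The following fact is standard.

\begin{lemma}\label{lem:rows}
If $|S|+m\le d$ and $T\in\cC_S(m)$, then $U^m(S,S\cup T)=\pi_{S,m}(T)$.
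\end{lemma}

\begin{proof}
A maximal face containing $S$ has $d-|S|$ further elements, so $\sum_{i} w(S\cup\{i\})=(d-|S|)\,w(S)$ and
\begin{equation}\label{eq:up}
  U(S,S\cup\{i\})=\frac{1}{d-|S|}\cdot\frac{w(S\cup\{i\})}{w(S)}.
\end{equation}
These ratios telescope along each of the $m!$ paths from $S$ to $S\cup T$.
Hence $T\mapsto U^m(S,S\cup T)$ is a distribution proportional to $w(S\cup T)$.
\end{proof}

Given $f^{(k)}:\cC(k)\to\RR$, put $f^{(j)}:=\Pup{j}f^{(j+1)}$ for $j=k-1,\dots,0$.
Let $f$ be the function on all faces that equals $f^{(j)}$ on each level $j\le k$ and is zero above level $k$.
By construction,
\begin{equation}\label{eq:mean}
  [U^m f](S)=f(S) \qquad\text{whenever } |S|+m\le k.
\end{equation}
For such $S$ and $m$, define $f_S^{(m)}$ on $\cC_S(m)$ by $f_S^{(m)}(T):=f(S\cup T)$.
Thus $f_\emptyset^{(m)}=f^{(m)}$ and $\Pup{S,1}f_S^{(2)}=f_S^{(1)}$.

\section{Decay of relative entropy}

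Given local factors $s_0,\dots,s_{d-2}\ge 1$, define
\begin{equation}\label{eq:recursion}
  v_0:=s_0,\qquad v_j:=s_j-c_j,\quad\text{where } c_j:=\frac{s_j-1}{v_{j-1}}\qquad(1\le j\le d-2).
\end{equation}
If $v_{j-1}\ge1$, then $0\le c_j\le s_j-1$ and so $v_j\ge 1$.
Hence the recursion is well defined and every $c_j$ is non-negative.

\begin{theorem}[\citealp{GM20,CLV21}]\label{thm:ent}
Suppose that for all $0\le j\le d-2$, $S\in\cC(j)$ and $h:\cC_S(2)\to\RR_{\ge0}$,
\begin{equation}\label{eq:local}
  \Ent{\pi_{S,2}}{h}\ge s_j\,\Ent{\pi_{S,1}}{\Pup{S,1}h}.
\end{equation}
Then for all $2\le k\le d$ and $f^{(k)}:\cC(k)\to\RR_{\ge0}$,
\begin{equation}\label{eq:global}
  \Ent{\pi_k}{f^{(k)}}\ge v_{k-2}\,\Ent{\pi_{k-1}}{f^{(k-1)}}.
\end{equation}
\end{theorem}

\begin{proof}
Let $g:=f\log f$.
By Lemma~\ref{lem:rows} and \eqref{eq:mean}, the definition of entropy reads
\begin{equation}\label{eq:dictionary}
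  \Ent{\pi_{S,m}}{f_S^{(m)}}=[(U^m-I)g](S)\qquad(|S|+m\le k).
\end{equation}
Accordingly, consider the polynomials
\[
  q_j(z):=(z^2-1)-s_j(z-1),\qquad p_j(z):=(z^{j+2}-1)-v_j(z^{j+1}-1).
\]
The conclusion \eqref{eq:global} says that $[p_{k-2}(U)g](\emptyset)\ge0$.
For $0\le j\le k-2$, the hypothesis \eqref{eq:local} with $h=f_S^{(2)}$ says that $q_j(U)g\ge0$ on $\cC(j)$.
Since $U^j(\emptyset,\cdot)$ is a distribution on $\cC(j)$, it follows that $[U^jq_j(U)g](\emptyset)\ge0$.

So it suffices that $p_{k-2}$ be a non-negative combination of the polynomials $z^jq_j$ with $0\le j\le k-2$.
This holds because $p_0=q_0$ and, for $j\ge1$,
\begin{equation}\label{eq:identity}
  p_j=z^jq_j+c_j\,p_{j-1}.
\end{equation}
Indeed, the right-hand side expands to
\[
  z^{j+2}-(s_j-c_j)\,z^{j+1}+(s_j-1-c_jv_{j-1})\,z^j+(c_jv_{j-1}-c_j),
\]
and by \eqref{eq:recursion} the three brackets equal $v_j$, $0$ and $v_j-1$.
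\end{proof}

The proof of the main theorem is now complete.
Keeping track of the coefficients turns it into an equality.
For $S\in\cC(j)$ with $j\le k-2$, write
\[
  \delta(S):=\Ent{\pi_{S,2}}{f_S^{(2)}}-s_j\,\Ent{\pi_{S,1}}{f_S^{(1)}}
\]
for the slack in the local inequality at $S$.

\begin{corollary}\label{cor:exact}
Whether or not \eqref{eq:local} holds, for all $2\le k\le d$ and $f^{(k)}:\cC(k)\to\RR_{\ge0}$,
\[
  \Ent{\pi_k}{f^{(k)}}-v_{k-2}\,\Ent{\pi_{k-1}}{f^{(k-1)}}
  =\sum_{j=0}^{k-2}\Bigl(\prod_{i=j+1}^{k-2}c_i\Bigr)\Ex_{S\sim\pi_j}\delta(S).
\]
In particular, if \eqref{eq:local} holds and every $s_j>1$, then \eqref{eq:global} is an equality exactly when $\delta(S)=0$ for all faces $S$ of size at most $k-2$.
\end{corollary}

\begin{proof}
Iterating \eqref{eq:identity} gives $p_{k-2}=\sum_{j=0}^{k-2}\bigl(\prod_{i=j+1}^{k-2}c_i\bigr)z^jq_j$.
Substitute $U$ for $z$, apply both sides to $g$, and evaluate at $\emptyset$.
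If every $s_j>1$, then every $c_i>0$, which gives the last claim.
\end{proof}

For example, suppose that every $s_j$ equals $2$, as in \citet{CGM21}.
Then $v_{k-2}=k/(k-1)$, and the passage from local to global is the familiar factorisation
\[
  (k-1)(z^k-1)-k(z^{k-1}-1)=\bigl(1+2z+\dots+(k-1)z^{k-2}\bigr)(z-1)^2.
\]

\subsection{Comparison with earlier proofs}\label{sec:comparison}

Write $H_j:=\Ent{\pi_j}{f^{(j)}}$.
Like ours, the proofs of \citet{GM20} and \citet{CLV21} need to identify the link distributions, as in Lemma~\ref{lem:rows}.
Up to notation, they then take three steps.
\begin{enumerate}
\item They prove the chain rule $H_{j+m}=H_j+\Ex_{S\sim\pi_j}\Ent{\pi_{S,m}}{f_S^{(m)}}$.
\item They apply it with $m=2$ and with $m=1$, so that the averaged hypothesis becomes $H_{j+2}-H_j\ge s_j(H_{j+1}-H_j)$.
\item They eliminate $H_j$ using the theorem one level lower. \citet{GM20} do this by splitting a sum into two parts with a tuned parameter.
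\end{enumerate}
In the proof above, entropy is used once, through its definition, in \eqref{eq:dictionary}.
After that the local and global quantities are linear expressions in the same function $g$, so no lemma is required to convert one into the other.
Averaging over a level is multiplication by $z^j$.
All that remains of the induction is \eqref{eq:identity}, which involves neither the complex nor $f$.

We do not claim a mechanism independent of the earlier ones.
The chain rule corresponds to the identity $z^{j+m}-1=(z^j-1)+z^j(z^m-1)$, and \eqref{eq:identity} merges all three steps into one equality.
Some overlap of this kind is forced.
When every $s_j>1$, the functionals $g\mapsto[q_{|S|}(U)g](S)$ are linearly independent, because the one at $S$ gives $g(S)$ the coefficient $s_{|S|}-1\ne0$ and otherwise involves only larger faces.
So any proof that obtains \eqref{eq:global} as a linear combination of the inequalities $\delta(S)\ge0$, valid for arbitrary $g$, must use the weights of Corollary~\ref{cor:exact}.

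\section{Decay of variance}\label{sec:var}

No property of the logarithm was used above, so the same proof gives the spectral theorem of \citet{GM20}.
Let $\Pdown{k}$ delete a uniformly random element from a face of size $k$.
Put $\RWdown{k}:=\Pdown{k}\Pup{k-1}$ and $\RWup{k-1}:=\Pup{k-1}\Pdown{k}$, define the walks in links likewise, and let $G_S:=2\RWup{S,1}-I$.
We write $\lambda_2$ for the second largest eigenvalue, taken to be $0$ for a chain with one state, and $\Var{\pi}{h}:=\Ex_\pi h^2-(\Ex_\pi h)^2$.

\begin{theorem}[\citealp{GM20}]\label{thm:var}
Let $a_0,\dots,a_{d-2}\in(-1,1]$, and suppose that $\lambda_2(G_S)\le a_j$ for all $0\le j\le d-2$ and $S\in\cC(j)$.
Define $v_j$ by \eqref{eq:recursion} with $s_j:=2/(1+a_j)$.
Then for all $2\le k\le d$,
\[
  \lambda_2(\RWdown{k})=\lambda_2(\RWup{k-1})\le\frac{1}{v_{k-2}}.
\]
\end{theorem}

\begin{proof}
Since $\pi_j=w/\binom{d}{j}$ on $\cC(j)$, equation \eqref{eq:up} gives $\pi_{k-1}(S)\Pup{k-1}(S,T)=\pi_k(T)\Pdown{k}(T,S)$.
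So $\Pup{k-1}$ and $\Pdown{k}$ are adjoint, and both preserve constants and means.
Therefore
\[
  \lambda_2(\RWdown{k})=\lambda_2(\RWup{k-1})
  =\min\Bigl\{\lambda\ge0:\ \Var{\pi_{k-1}}{\Pup{k-1}h}\le\lambda\,\Var{\pi_k}{h}\text{ for all }h\Bigr\}.
\]
The same formula holds in every link.
For $S\in\cC(j)$ we have $\lambda_2(\RWup{S,1})\le(1+a_j)/2=1/s_j$, so \eqref{eq:local} holds for all real $h$ with variance in place of entropy.
Equation \eqref{eq:dictionary} holds for variance with $g:=f^2$.
The proof of Theorem~\ref{thm:ent} now gives \eqref{eq:global} for variance and all real $f^{(k)}$, which is the claimed bound.
\end{proof}

\end{document}
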